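\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\title[Gromov-Hausdorff precompactness of dendrograms]{Gromov-Hausdorff precompactness of complete and average linkage dendrograms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{defn}{Definition}[section]
\newtheorem{prop}[defn]{Proposition}
\newtheorem{lemma}[defn]{Lemma}
\newtheorem{remark}[defn]{Remark}
\newtheorem{theorem}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\begin{abstract} Complete and average linkage are not continuous for the Gromov-Hausdorff metric. We ask whether the outputs of a convergent sequence of inputs have, at least, a convergent subsequence. In general they do not. They do if the covering numbers of the inputs obey a common polynomial bound, and neither method increases the box dimension. For complete linkage we find the threshold, including its constant: the critical logarithm of the covering number at scale $e^{-L}$ is asymptotic to $L\log L/\log\log L$. Average linkage retains the property strictly beyond this threshold.
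\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A hierarchical clustering method assigns to a finite metric space a dendrogram or, equivalently, an ultrametric. The best known methods are single linkage ($SL$), complete linkage ($CL$) and average linkage ($AL$). Since both the input and the output are metric spaces, the Gromov-Hausdorff distance $d_{GH}$ can be used to study what happens when the data are perturbed or the sample grows. Carlsson and M\'emoli obtained the following.

\begin{prop}\cite[Proposition 26]{CM} If $(X,u_X)$ and $(Y,u_Y)$ are the single linkage ultrametric spaces of two finite metric spaces $X$ and $Y$, then
\[d_{GH}((X,u_X),(Y,u_Y))\leq d_{GH}(X,Y).\]
\end{prop}

Hence $SL$ takes convergent sequences to convergent sequences. This is false for $CL$ and $AL$. Mart\'inez-P\'erez \cite{MP} proved that these two methods are nevertheless \emph{semi-stable}: if the inputs converge to an ultrametric space, so do the outputs. In the same paper there is an example where two blocks which are about to be merged by $CL$ remain apart for a long time, because each of them keeps absorbing other points.

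Semi-stability leaves open what happens near the other compact spaces. There, the outputs may have several limit points. We ask whether they must have any. By Gromov's criterion, the question is whether the number of blocks at a fixed height stays bounded. In other words, can the delay seen in \cite{MP} affect arbitrarily many blocks at once, inside a space of bounded complexity?

The closest earlier results compare the largest diameter of a block, when $k$ blocks remain, with the optimum among all partitions into $k$ sets. For $CL$ in $\mathbb{R}^d$ with $d$ fixed, the ratio is $O(\log k)$ by Ackermann, Bl\"omer, Kuntze and Sohler \cite{ABKS}, and $O(1)$ by Gro{\ss}wendt and R\"oglin \cite{GR}. This gives a positive answer for $CL$ on subsets of a Euclidean ball. For general metrics, Dasgupta and Laber \cite{DL} bound the ratio by $k^{1.30}$ for $k>4$. This gives a positive answer when the covering numbers are $O(t^{-s})$ with $s<1/1.30$. No such ratio can reach $s\geq 1$, since Arutyunova et al. \cite{AGRSW} proved a lower bound of order $k$. Polynomial ratios for $AL$ can be found in \cite{DL} and \cite{LB}. Here we use the covering numbers at all scales together.

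Suppose first that only the limit space $Z$ is prescribed, and let $N(Z,t)$ denote its covering number at scale $t$. The answer for $CL$ is positive if $\liminf_{t\to0}tN(Z,t)=0$, and it is negative for an interval. The answer for $AL$ is negative for a circle. See Proposition \ref{Prop: small} and Theorems \ref{Th: CL lower} and \ref{Th: AL lower}.

Our main results concern inputs with a common bound on their covering numbers, such as the finite subsets of a given compact space. Every polynomial bound suffices for both methods, and the outputs satisfy a bound with almost the same exponent. See Theorem \ref{Th: dimension}. For $CL$ we find how far this can be extended. A common bound which for large $L$ has the form
\[\log N(X,e^{-L})\leq c\,\frac{L\log L}{\log\log L}\]
forces the outputs to be precompact if $c<1$, and it does not if $c>1$. See Theorems \ref{Th: CL upper} and \ref{Th: CL lower}. For $AL$ the much weaker bound $L^\gamma$, with $\gamma<4/3$, is still enough. See Theorem \ref{Th: AL upper}. We do not know whether the exponent $4/3$ is optimal.

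The paper is organized as follows.

Section \ref{Section: background} fixes the notation for covering numbers and states Gromov's criterion.

Section \ref{Section: methods} describes the two methods and the way in which ties are treated.

Section \ref{Section: upper} contains the positive results. Those about covering numbers of the inputs all follow from one inequality.

Section \ref{Section: lower} contains the counterexamples.

Section \ref{Section: discussion} lists the cases that remain open.

\section{Background and notation}\label{Section: background}

Logarithms are natural unless a base is shown, and $\#A$ is the cardinality of $A$. Given a compact metric space $X$ and $t>0$, let $N(X,t)$ be the least number of sets of diameter at most $t$ that cover $X$. The \emph{upper box dimension} of $X$ is $\limsup_{t\to0}\log N(X,t)/\log(1/t)$.

The distance $d_{GH}(X,Y)$ is one half of the infimum, over all correspondences $\tau\subset X\times Y$, of $\sup|d_X(x,x')-d_Y(y,y')|$, where $(x,y),(x',y')\in\tau$. Transferring a cover through a correspondence shows that
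\begin{equation}\label{Eq: transfer} d_{GH}(X,Y)<\varepsilon\quad\Longrightarrow\quad N(Y,t+2\varepsilon)\leq N(X,t).\end{equation}

A family of compact metric spaces is \emph{precompact} if each sequence in it has a subsequence converging to a compact metric space. The following is Gromov's criterion. Sufficiency is \cite[Theorem 7.4.15]{BBI}, and necessity follows from (\ref{Eq: transfer}).

\begin{prop}\label{Prop: Gromov} A family of compact metric spaces with uniformly bounded diameters is precompact if and only if, for every $t>0$, $N(\cdot,t)$ is bounded on it.
\end{prop}

\textbf{Notation:} Given $F\colon[0,\infty)\to[0,\infty)$, let $\cM(F)$ be the family of finite metric spaces $X$ of diameter at most $1$ such that
\[\log N(X,e^{-L})\leq F(L)\quad\mbox{for every } L\geq0.\]
Each $\cM(F)$ is precompact. After rescaling, every precompact family of finite spaces lies in some $\cM(F)$.

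\textbf{Notation:} Let $\varphi(L)=\log L/\log\log L$ for $L\geq e^e$, and $\varphi(L)=e$ for $0\leq L\leq e^e$. This function is nondecreasing and unbounded. Let
\[\Phi(L)=L\,\varphi(L).\]

\section{Complete and average linkage}\label{Section: methods}

Let $(X,d)$ be a finite metric space. For nonempty subsets $A,B$, not necessarily disjoint, let
\[\ell^{CL}(A,B)=\max_{x\in A,\,y\in B}d(x,y),\qquad \ell^{AL}(A,B)=\frac{1}{\#A\,\#B}\sum_{x\in A,\,y\in B}d(x,y).\]
Throughout, $\ell$ is one of these two functions, and points are identified with singletons. Both satisfy the triangle inequality $\ell(A,C)\leq\ell(A,B)+\ell(B,C)$. Also, if $A$ is the disjoint union of the sets $A_i$, then
\begin{equation}\label{Eq: mean}\min_i\ell(A_i,C)\leq\ell(A,C)\leq\max_i\ell(A_i,C).\end{equation}

\begin{defn} A \textbf{run} starts from the partition into singletons and, until one block is left, merges a pair of distinct blocks for which $\ell$ is minimal. This minimum is the \textbf{height} of the merge. The space is \textbf{tie-free} if the minimizing pair is unique at every step.
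\end{defn}

By (\ref{Eq: mean}), the heights along a run are nondecreasing. Let $\theta(t)$ be the partition obtained after all merges of height at most $t$. The \emph{output} of the run is the ultrametric space $(X,u)$, where $u(x,y)$ is the least $t$ such that $x,y$ lie in one block of $\theta(t)$. Its diameter is at most that of $(X,d)$, and $N((X,u),t)=\#\theta(t)$.

\begin{defn} A method is \textbf{subconvergent} on a family of finite metric spaces if the outputs of all runs on members of the family form a precompact family.
\end{defn}

When the diameters are bounded, this means that $\#\theta(t)$ is bounded for every $t>0$.

\begin{remark}\label{Rem: ties} In \cite{CM} and \cite{MP} all tied pairs are merged simultaneously. The two conventions agree on tie-free spaces, which are generic. Our upper bounds hold for every run and our counterexamples are tie-free, so all the results apply to either convention on tie-free inputs.

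With exact ties, simultaneous merging fails for a trivial reason. In the planar grid $\{(\frac{i}{2n},\frac jn):0\leq i\leq 2n,\ 0\leq j\leq n\}$, each of the $n+1$ rows becomes a block at height $\frac1{2n}$, and the linkage between any two rows is at least $\frac13$.
\end{remark}

\begin{lemma}\label{Lemma: basic} Let $A\in\theta(t)$ and $0\leq t'\leq t$.
\begin{itemize}
\item[a)] $\ell(A,B)>t$ for every other block $B\in\theta(t)$.
\item[b)] $\ell(A,A)\leq t$.
\item[c)] $A$ contains a block $A'\in\theta(t')$ with $\ell(A',A)\leq t$. If $A\notin\theta(t')$, it contains two such blocks.
\end{itemize}
\end{lemma}

\begin{proof} Part a) holds because the next merge has height greater than $t$. Part b) follows from (\ref{Eq: mean}) by induction on the merges, and it gives c) when $A\in\theta(t')$. Otherwise, $A$ was formed by merging two sets $A_1,A_2$ which are unions of blocks of $\theta(t')$. We have $\ell(A_i,A)\leq\max\{\ell(A_i,A_i),\ell(A_1,A_2)\}\leq t$. By (\ref{Eq: mean}), each $A_i$ contains a block as required.
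\end{proof}

\section{Precompactness of the outputs}\label{Section: upper}

We begin with a condition on the limit space alone. The device of classifying $CL$ blocks by the cells of a cover that they meet is taken from \cite{ABKS}.

\begin{prop}\label{Prop: small} Let $Z$ be a compact metric space with $\liminf_{t\to0}tN(Z,t)=0$. Then $CL$ is subconvergent on every sequence of finite metric spaces converging to $Z$.
\end{prop}

\begin{proof} Claim: if $X$ is partitioned into at most $n$ cells of diameter at most $\varepsilon$, then $\#\theta(2n\varepsilon)\leq n2^n$.

Given $A\in\theta(2n\varepsilon)$, choose blocks $A_0\subset\cdots\subset A_n=A$ with $A_i\in\theta(2i\varepsilon)$. For some $i<n$, the blocks $A_i$ and $A_{i+1}$ meet the same set $T$ of cells. The union of these cells has diameter at most $2(i+1)\varepsilon$. By Lemma \ref{Lemma: basic} a), it contains no block of $\theta(2(i+1)\varepsilon)$ other than $A_{i+1}$. Thus $(i,T)$ determines $A$, and the claim follows.

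Given $t>0$, choose $\varepsilon$ such that $n=N(Z,\varepsilon/2)$ satisfies $2n\varepsilon\leq t$. By (\ref{Eq: transfer}), the claim applies to all but finitely many terms of the sequence.
\end{proof}

To go further we follow the blocks down through a sequence of heights. Fix a run on $X$, numbers $t_0>0$ and $0<p<1$, an integer $\kappa\geq1$, and integers $b_k\geq2$ for $k\geq0$. Let $q_k=\lceil p^{-1}\log_2b_k\rceil$ and
\[
\begin{array}{lll}
R_k=1, & K_k=2^{b_k} & \mbox{for } CL,\\[2pt]
R_k=400q_k,\quad & K_k=\exp(4000\,q_k^2\log^2b_k)\quad & \mbox{for } AL.
\end{array}
\]
Define
\begin{equation}\label{Eq: scales} t_{k+1}=\frac{t_k}{320\,\kappa\,q_kR_{k+1}},\qquad r_k=R_kt_k.\end{equation}

\textbf{Notation:} For $\cG\subset\theta(t_k)$, let $\cG^-$ be the set of blocks $A'\in\theta(t_{k+1})$ such that $A'\subset A$ and $\ell(A',A)\leq r_k$ for some $A\in\cG$. For $CL$ the last inequality is automatic. Let $\cA_0=\theta(t_0)$ and $\cA_{k+1}=\cA_k^-$.

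The next lemma gathers nearby blocks into a small number of nested groups. The proof adapts the ball growing of Awerbuch and Peleg \cite{AP}, with a potential of the kind used for one-to-many embeddings into ultrametrics \cite{BM,FL}.

\begin{lemma}\label{Lemma: groups} Each $\cA_k$ can be partitioned into sets, called groups of level $k$, with the following properties.
\begin{itemize}
\item[a)] If $\cG$ is a group of level $k$, then $\cG^-$ is a union of groups of level $k+1$, called the children of $\cG$.
\item[b)] For each group $\cG$ of level $k$ there is $z\in X$ with $\ell(A,z)\leq5\kappa r_k$ for all $A\in\cG$.
\item[c)] There are at most $4^{k+1}N(X,t_k)^{1+1/\kappa}$ groups of level $k$.
\end{itemize}
\end{lemma}

\begin{proof} Let $\sigma_k$ be a probability measure giving mass at least $1/N(X,t_k)$ to each set of an optimal cover at scale $t_k$, and let $\sigma=\sum_k2^{-k-1}\sigma_k$. For a block $A$ of level $k$, consider the neighborhood
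\[\widehat A=\{x\in X:\ell(x,A)\leq2r_k\}.\]
By Lemma \ref{Lemma: basic} c), there is a point $x_A$ with $\ell(x_A,A)\leq t_k$. Then $\widehat A$ contains the closed ball of radius $t_k$ about $x_A$, so
\begin{equation}\label{Eq: mass}\sigma(\widehat A)\geq 2^{-k-1}/N(X,t_k).\end{equation}
For a set $\cF$ of blocks of one level, let $v(\cF)=\sigma(\bigcup_{A\in\cF}\widehat A)$ and $w(\cF)=\max_{A\in\cF}\sigma(\widehat A)$.

Given a group $\cP$ of level $k-1$, we partition $\cP^-$ as follows. Among the blocks not yet assigned, choose $A_0$ with $\sigma(\widehat A_0)$ maximal. Let $\cF_0=\{A_0\}$, and let $\cF_{i+1}$ consist of the unassigned blocks whose neighborhood meets that of a member of $\cF_i$. For $i\geq1$, every $A\in\cF_i$ satisfies $\ell(A,A_0)\leq4ir_k$.

Since $(4\kappa+2)r_k\leq r_{k-1}$, the neighborhoods of the members of $\cF_\kappa$ lie in $\widehat P$, where $P\in\cP$ contains $A_0$. Hence $v(\cF_\kappa)\leq w(\cP)$, and there is $i<\kappa$ with
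\[v(\cF_{i+1})\leq v(\cF_i)\big(w(\cP)/\sigma(\widehat A_0)\big)^{1/\kappa}.\]
Declare $\cG=\cF_{i+1}$ to be a group, and repeat with the remaining blocks. For $k=0$, apply the same procedure to $\cA_0$, replacing $v(\cP)$ and $w(\cP)$ by $1$. Then a) holds, and b) holds with $z=x_{A_0}$.

By the choice of $A_0$, we have $w(\cG)=\sigma(\widehat A_0)$. The set $\bigcup_{A\in\cF_i}\widehat A$ misses the neighborhoods of all blocks of $\cP^-$ assigned later, and it is contained in $\bigcup_{P\in\cP}\widehat P$. Summing over the children of $\cP$, we get
\[\sum_{\cG}v(\cG)\,w(\cG)^{1/\kappa}\leq v(\cP)\,w(\cP)^{1/\kappa}.\]
By induction, the sum over all groups of level $k$ is at most $1$. Now c) follows from (\ref{Eq: mass}).
\end{proof}

\begin{lemma}\label{Lemma: step} Let $\cG$ be a group of level $k$, and let $M_1\geq M_2\geq\cdots$ be the cardinalities of its children $\cG_1,\cG_2,\ldots$ Then
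\[\#\cG\leq2^{-q_k}\sum_jM_j+\sum_{j>b_k}M_j+K_k.\]
\end{lemma}

\begin{proof} We omit the index $k$ from $t,q,b,K$. Let $\rho=t/(2q)$ and $h_i=t-i\rho$ for $0\leq i\leq q$, so that $h_q\geq t_{k+1}$. Let $\cB_i$ be the set of blocks $B\in\theta(h_i)$ such that $B\subset A$ and $\ell(B,A)\leq(i+1)t$ for some $A\in\cG$. Then $\cB_0=\cG$. By Lemma \ref{Lemma: basic} c) and, for $AL$, the triangle inequality,
\begin{equation}\label{Eq: core}\mbox{every $B\in\cB_i$ contains some $A'\in\cG^-$ with $\ell(A',B)\leq t$.}\end{equation}
In particular, $\#\cB_q\leq\sum_jM_j$.

For $i<q$, call $B\in\cB_i$ \emph{idle} if $B\in\theta(h_{i+1})$. An idle block belongs to $\cB_{i+1}$. Any other block of $\cB_i$ contains two members of $\cB_{i+1}$, by Lemma \ref{Lemma: basic} c). If there are at most $I$ idle blocks for each $i$, then $\#\cB_{i+1}-I\geq2(\#\cB_i-I)$, and therefore
\[\#\cG\leq2^{-q}\sum_jM_j+I.\]

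Fix $i<q$. At most $\sum_{j>b}M_j$ idle blocks contain a member of some $\cG_j$ with $j>b$. Call the other idle blocks \emph{concentrated}. It remains to show that there are at most $K$ of them. Two distinct idle blocks satisfy
\begin{equation}\label{Eq: idle}\ell(B,B')>h_i,\qquad\ell(B,B)\leq h_i-\rho,\qquad\ell(B',B')\leq h_i-\rho.\end{equation}
By Lemma \ref{Lemma: groups} b) and (\ref{Eq: scales}), there are points $z_j$ such that $\ell(A',z_j)\leq\delta:=t/(64q)$ for every $A'\in\cG_j$.

\emph{Case 1: complete linkage.} Assign to a concentrated block $B$ the set of $j\leq b$ such that $B$ contains a member of $\cG_j$. If $B$ and $B'$ receive the same set, every point of $B'$ is within $2\delta$ of a point of $B$. Then $\ell(B,B')\leq h_i-\rho+2\delta\leq h_i$, so $B=B'$. Hence there are at most $2^b$ concentrated blocks.

\emph{Case 2: average linkage.} By (\ref{Eq: core}), each concentrated block $B$ satisfies $\ell(B,o)\leq2t$ for some $o\in\{z_j:j\leq b\}$. Fix $o$ and consider only the concentrated blocks with this property. Let
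\[g(x,y)=d(x,o)+d(y,o)-d(x,y),\]
extended bilinearly to signed measures. Call a probability measure $\nu$ on $X$ \emph{centered} if $\int d(y,o)\,d\nu(y)\leq3t$. In that case $x\mapsto g(x,\nu)$ is $2$-Lipschitz and takes values in $[0,6t]$. The uniform measure $\beta_B$ on $B$ is centered. By (\ref{Eq: idle}), for $B\neq B'$,
\[g(\beta_B-\beta_{B'},\beta_B-\beta_{B'})=2\ell(B,B')-\ell(B,B)-\ell(B',B')>2\rho.\]

Form a measure $\mu_B$ from $\beta_B$ by moving the mass of each block $A'\in\theta(t_{k+1})$ contained in $B$. If $A'\in\cG_j$, move it to $z_j$. If $A'\notin\cG^-$, move it to $o$. The result is centered, since $2t+\delta\leq3t$. A block of the second kind satisfies
\[\ell(A',o)>400qt-qt-2t\geq384qt,\]
so by Markov's inequality these blocks have total mass at most $1/(192q)$. Hence, for every centered $\nu$,
\[|g(\beta_B-\mu_B,\nu)|\leq2\delta+\frac{6t}{192q}=\frac\rho8.\]
Replacing the measures one at a time, we obtain
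\begin{equation}\label{Eq: energy} g(\mu_B-\mu_{B'},\mu_B-\mu_{B'})>\rho\quad\mbox{for } B\neq B'.\end{equation}

We count these measures by Maurey's empirical method \cite{Pi}, much as it is used for the equality problem in \cite{BK}. The centered measures on $\{z_j:j\leq b\}$ form a polytope $\Omega$, the intersection of a simplex with a half-space. It has at most $b+\binom b2\leq b^2$ vertices. Let $\widetilde\mu_B$ be the empirical measure of $m=\lceil3500q^2\log b\rceil$ independent samples from $\mu_B$. By Hoeffding's inequality, for each vertex $\nu$,
\[\Pr\big(|g(\mu_B-\widetilde\mu_B,\nu)|>\rho/4\big)\leq2\exp\Big(-\frac{2m(\rho/4)^2}{(6t)^2}\Big)=2e^{-m/(1152q^2)}<b^{-2}.\]
Thus we can fix a sample such that $|g(\mu_B-\widetilde\mu_B,\nu)|\leq\rho/4$ for all $\nu\in\Omega$.

If $B$ and $B'$ have the same sample, then $|g(\mu_B-\mu_{B'},\nu)|\leq\rho/2$ for $\nu=\mu_B$ and for $\nu=\mu_{B'}$. By (\ref{Eq: energy}), $B=B'$. Allowing for the choice of $o$, there are at most $b^{m+1}\leq K$ concentrated blocks.
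\end{proof}

\begin{prop}\label{Prop: main} For every run of $CL$ or $AL$ on a finite metric space $X$,
\begin{equation}\label{Eq: main}
(\#\theta(t_0))^p\leq4\sum_{k=0}^\infty\frac{8^k\,K_k^p\,N(X,t_k)^{1+1/\kappa}}{(b_0b_1\cdots b_{k-1})^{1-p}}.
\end{equation}
\end{prop}

\begin{proof} In Lemma \ref{Lemma: step}, let $S=\sum_jM_j^p$. Then $\sum_jM_j\leq S^{1/p}$. For $j>b_k$ we have $M_j^p\leq S/b_k$, so
\[\sum_{j>b_k}M_j\leq(S/b_k)^{(1-p)/p}\,S=b_k^{1-1/p}S^{1/p}.\]
Since $x\mapsto x^p$ is subadditive and $2^{-pq_k}\leq b_k^{p-1}$, it follows that
\[(\#\cG)^p\leq2b_k^{p-1}S+K_k^p.\]
Let $S_k$ be the sum of $(\#\cG)^p$ over the groups of level $k$. By Lemma \ref{Lemma: groups},
\[S_k\leq2b_k^{p-1}S_{k+1}+4^{k+1}K_k^pN(X,t_k)^{1+1/\kappa}.\]
We may assume that the series in (\ref{Eq: main}) converges, and then $\prod_{i<k}2b_i^{p-1}\to0$. Since $S_k\leq\#X$ and $(\#\theta(t_0))^p\leq S_0$, iteration gives the result.
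\end{proof}

\begin{theorem}\label{Th: dimension} Given $C_0\geq1$ and $s'>s\geq0$, there is $C$ with the following property. If $X$ is finite and $N(X,t)\leq C_0t^{-s}$ for all $0<t\leq1$, then every run of $CL$ or $AL$ on $X$ satisfies
\[\#\theta(t)\leq Ct^{-s'}\quad\mbox{for all } 0<t\leq1.\]
\end{theorem}

\begin{proof} Choose $p$ and $\kappa$ with $s(1+1/\kappa)/p\leq s'$. Take $t_0=t$ and a constant sequence $b_k=b$. Then $K_k$ is constant, and $t_k=tQ^{-k}$ with $Q=O(\log^2b)$ as $b\to\infty$. Fix $b$ so large that $8Q^{2s}b^{p-1}\leq\frac12$. The series in (\ref{Eq: main}) is then at most a constant times $t^{-s(1+1/\kappa)}$.
\end{proof}

\begin{cor} Let $Z$ be a compact metric space of upper box dimension $s<\infty$. Then $CL$ and $AL$ are subconvergent on the finite subsets of $Z$, and every limit of outputs has upper box dimension at most $s$. For $CL$, the dimension is exactly $s$ whenever the subsets converge to $Z$.
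\end{cor}

\begin{proof} Apply Theorem \ref{Th: dimension}, with exponents arbitrarily close to $s$, and (\ref{Eq: transfer}). For the last statement, note that $\#\theta(t)\geq N(X,t)$ for $CL$, by Lemma \ref{Lemma: basic} b).
\end{proof}

\begin{theorem}\label{Th: CL upper} If $\limsup_{L\to\infty}F(L)/\Phi(L)<1$, then $CL$ is subconvergent on $\cM(F)$.
\end{theorem}

\begin{proof} Let $c$ be the upper limit, and choose $p$ and $\kappa$ with $c(1+1/\kappa)<1-p$. Fix $0<t_0\leq1$ and let $b_k=k+2$. Then $\log K_k=O(k)$ and $\log(b_0\cdots b_{k-1})\sim k\log k$. Since $q_k$ has order $\log k$, the numbers $L_k=\log(1/t_k)$ satisfy
\[L_k\sim k\log\log k,\qquad\Phi(L_k)\sim k\log k.\]
Replace $N(X,t_k)$ by $e^{F(L_k)}$ in (\ref{Eq: main}). The resulting series does not depend on $X$, and the logarithm of its $k$-th term is at most
\[\big(c(1+1/\kappa)-(1-p)+o(1)\big)\,k\log k.\]
Hence it converges, and $\#\theta(t_0)$ is bounded on $\cM(F)$.
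\end{proof}

\begin{theorem}\label{Th: AL upper} If $F(L)=o\big((L/\log L)^{4/3}\big)$, then $AL$ is subconvergent on $\cM(F)$.
\end{theorem}

\begin{proof} Fix $0<t_0\leq1$. Let $p=\frac12$, $\kappa=1$, $\eta=\frac1{40}$ and $b_k=2^{n_k}$, where $n_k=\lceil\eta(k+1)^{1/3}\rceil$. Then $q_k=2n_k$ and $\log K_k\leq16000\,n_k^4$. Also, $L_k=\log(1/t_k)\sim\frac23k\log k$, so $F(L_k)=o(k^{4/3})$. Finally,
\[\tfrac12\log(b_0\cdots b_{k-1})\geq\tfrac38(\log2)\,\eta k^{4/3}\geq\tfrac14\eta k^{4/3}.\]
After replacing $N(X,t_k)$ by $e^{F(L_k)}$, the logarithm of the $k$-th term of (\ref{Eq: main}) is at most
\[\big(8000\eta^4-\tfrac14\eta+o(1)\big)k^{4/3}=\big(-\tfrac18\eta+o(1)\big)k^{4/3}.\]
Again the series converges and does not depend on $X$.
\end{proof}

\section{Failure of precompactness}\label{Section: lower}

It is convenient to build the examples with many ties and to remove them afterwards.

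\begin{defn} A \textbf{tower} for $\ell$ on $X$ consists of partitions $\Pi_0,\ldots,\Pi_m$ and positive numbers $h_0,\ldots,h_m$ such that:
\begin{itemize}
\item $\Pi_0$ is the partition into singletons, and $\Pi_j$ refines $\Pi_{j+1}$,
\item $\ell(A,B)\geq h_j$ for all distinct $A,B\in\Pi_j$,
\item equality holds if $A,B$ are \textbf{siblings}, that is, if $j<m$ and they lie in one block of $\Pi_{j+1}$.
\end{itemize}
The \textbf{width} of the tower is $\#\Pi_m$, and its \textbf{height} is $h_m$.
\end{defn}

\begin{lemma}\label{Lemma: tower} Suppose that $(X,d)$ has a tower of width $M$ and height $h$, and let $0<\varepsilon<1$. There is a tie-free metric $d'$ with $(1-\varepsilon)d\leq d'\leq d$ whose run satisfies $\#\theta(t)\geq M$ for all $t<(1-\varepsilon)h$.
\end{lemma}

\begin{proof} Let $v(x,y)$ be the least $j$ such that $x,y$ lie in one block of $\Pi_j$, or $m+1$ if there is none. This is an ultrametric. Let $\eta>0$. For the metric $d+\eta v$, each pair of siblings in $\Pi_j$ has strictly smaller linkage than each pair of non-siblings in $\Pi_j$. The triangle inequalities among distinct points are also strict. Both properties persist under small perturbations.

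A tie confines the metric to a finite union of hyperplanes, so there is an arbitrarily small perturbation which is tie-free. Taking $\eta$ small and multiplying by a constant slightly less than $1$, we obtain a tie-free $d'$ which has these properties and satisfies $(1-\varepsilon)d\leq d'\leq d$.

Suppose that the run for $d'$ has reached $\Pi_j$, with $j<m$. By (\ref{Eq: mean}), it merges only inside blocks of $\Pi_{j+1}$ until it reaches $\Pi_{j+1}$. Thus it reaches $\Pi_m$, and all later merges have height at least $(1-\varepsilon)h$.
\end{proof}

The next construction is a binary hierarchy in which the two halves of each block are shifted by one unit. A hierarchy of this kind also underlies the lower bound in \cite{AGRSW}. What we need in addition is control of the covering numbers. For this, blocks in the same position are kept apart by the binary digits of their names, so that $2^n$ blocks require a number of cells which is only linear in $n$.

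\begin{lemma}\label{Lemma: gadget} Let $D,q\geq1$ be integers. Let $Y$ have diameter $1$ and a $CL$ tower of width $2^{D+q}$ and height $1$. Then there is a space $X$ of diameter $q+2$, with a $CL$ tower of width $2^D$ and height $q+2$, such that:
\begin{itemize}
\item[a)] $N(X,t)\leq2(q+1)^2(D+q)\,N(Y,t)$ for every $t>0$,
\item[b)] there is a surjection $\pi\colon X\to\{0,\ldots,q\}$ with $0\leq d(x,x')-|\pi(x)-\pi(x')|\leq2$,
\item[c)] $N(X,t)\leq4(q+2)/t$ for $2\leq t\leq q+2$.
\end{itemize}
\end{lemma}

\begin{proof} Let $n=D+q$, and index the blocks of the last partition of $Y$ as $Y_w$, with $w\in\{0,1\}^n$. Let $|w|$ be the number of ones among the last $q$ letters of $w$. For $0\leq j\leq q$, let $w^j$ be the word obtained by replacing the last $j$ letters of $w$ with zeros.

Let $X=Y\times J$, where $J=\{0,\ldots,q\}\times\{1,\ldots,n\}$. To the point $(y,j,l)$ with $y\in Y_w$ assign the \emph{label}
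\[\big(|w|,\ j,\ l,\ (w^j)_l\big).\]
Say that two labels $(i,j,l,c)$ and $(i',j',l',c')$ \emph{conflict} if
\[j=j'=|i-i'|,\qquad l=l',\qquad c\neq c'.\]
For points $x,x'$ with these labels and with first coordinates $y,y'$, define
\[d(x,x')=\begin{cases}d_Y(y,y')&\mbox{if the labels are equal,}\\ |i-i'|+2&\mbox{if the labels conflict,}\\ |i-i'|+1&\mbox{otherwise.}\end{cases}\]
On distinct labels this is $|i-i'|$ plus a symmetric function with values in $\{1,2\}$, so it defines a metric on the labels. The points with a given label form a copy of a subset of $Y$, of diameter at most $1$. Therefore $d$ is a metric, and $d\leq q+2$.

There are at most $2(q+1)^2n$ labels, which gives a). The first entry of the label gives b). For $t\geq2$, the preimage under $\pi$ of $\lfloor t\rfloor-1\geq t/3$ consecutive integers has diameter at most $t$. This gives c).

The tower begins with the partitions $\{B\times\{(j,l)\}:B\in\Pi_a,\ (j,l)\in J\}$, where $\Pi_a$ runs through the tower of $Y$, and with the same numbers $h_a\leq1$. The label is constant on each of these blocks. Blocks with equal labels have the same linkage as in $Y$, and blocks with different labels have linkage at least $1$. The last of these partitions consists of the sets $Y_w\times\{(j,l)\}$. Two of them with the same $w$ have linkage exactly $1$, so they may be taken as siblings.

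We continue with partitions $\Sigma_0,\ldots,\Sigma_q$. A block of $\Sigma_j$ is the union of the sets $Y_w\times J$ with a given value of $w^j$. Its image under $\pi$ is $\{|w^j|,\ldots,|w^j|+j\}$. We attach the number $j+2$ to $\Sigma_j$.

Claim 1: distinct blocks of $\Sigma_j$ have linkage at least $j+2$.

If their images are different, they contain points with $|i-i'|\geq j+1$. Suppose that both images are $\{i,\ldots,i+j\}$. The words $w^j$ of the two blocks differ at some position $l$. Then the blocks contain points with labels $(i,j,l,c)$ and $(i+j,j,l,1-c)$, which conflict and are at distance $j+2$.

Claim 2: for $j<q$, a block of $\Sigma_{j+1}$ has diameter at most $j+2$.

Within the block, $|i-i'|\leq j+1$. A conflict with $|i-i'|=j+1$ is impossible, because $w^{j+1}$ is constant there.

Hence siblings in $\Sigma_j$ have linkage exactly $j+2$. Since $\#\Sigma_q=2^D$, the proof is complete.
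\end{proof}

\begin{theorem}\label{Th: CL lower} If $\liminf_{L\to\infty}F(L)/\Phi(L)>1$, then $CL$ is not subconvergent on $\cM(F)$. More precisely, there are $h>0$ and a sequence of tie-free spaces in $\cM(F)$, converging to the interval $[0,h]$, along which $\#\theta(t)\to\infty$ for every $t<h$.
\end{theorem}

\begin{proof} Choose $a>1$ and $\eta>0$ with $a+\eta<\liminf F/\Phi$. Given an integer $D_0\geq1$, let $L_0=0$ and define
\[q_k=\Big\lceil D_k^{1/(a\varphi(L_k))}\Big\rceil,\qquad D_{k+1}=D_k+q_k,\qquad L_{k+1}=L_k+\log(q_k+2).\]

Claim 1: there is $m\geq1$ with $D_m\leq\eta\,\Phi(L_m)$.

Since $L_k\geq k$, we have $\varphi(L_k)\geq\varphi(k)\to\infty$. Given $0<\varepsilon<1$, it follows that $q_k\leq2D_k^\varepsilon$ from some index $k_0$ on. Thus $D_k\leq D_{k_0}+2kD_k^\varepsilon$, and $D_k=O(k^{1/(1-\varepsilon)})$. Hence $\log D_k\leq(1+o(1))\log k$. Substituting in the definition of $q_k$, and using $a>1$, we get
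\[q_k\leq(\log k)^{1/a+o(1)}=o(\varphi(k)).\]
Therefore $D_k=o(k\varphi(k))=o(\Phi(L_k))$, which proves the claim.

Let $X^m$ consist of $2^{D_m}$ points at mutual distance $1$. Its singletons form a tower of height $1$. For $k=m-1,\ldots,0$, apply Lemma \ref{Lemma: gadget} to $X^{k+1}$ with parameters $D_k,q_k$, divide the metric by $q_k+2$, and call the result $X^k$. Then $X^0$ has diameter $1$ and a tower of width $2^{D_0}$ and height $1$.

Claim 2: for every $D_0$ and every $L\geq0$,
\[\log N(X^0,e^{-L})\leq H(L):=(a+\eta)\,\Phi(L+1)+5L+6.\]

The factor in Lemma \ref{Lemma: gadget} a) satisfies
\[2(q_k+1)^2(D_k+q_k)\leq(q_k+2)^4D_k\leq(q_k+2)^{4+a\varphi(L_k)}.\]
Since $\varphi$ is nondecreasing, for every $k\leq m$ we obtain
\[\log N(X^0,e^{-L})\leq4L_k+a\,\Phi(L_k)+\log N(X^k,e^{L_k-L}).\]
Take the largest $k\leq m$ with $L_k\leq L+\log2$. The first two terms add up to at most $4(L+1)+a\Phi(L+1)$. If $k=m$, the last term is at most $D_m\leq\eta\Phi(L+1)$. If $k<m$, then $t=e^{L_k-L}$ satisfies $2/(q_k+2)<t\leq2$. Thus $N(X^k,t)\leq4/t$, by Lemma \ref{Lemma: gadget} c) if $t\leq1$ and trivially otherwise. The last term is then at most $L+2$. This proves the claim.

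Choose $L^*\geq0$ such that $H\leq F$ on $[L^*,\infty)$, and multiply the metric of $X^0$ by $h=e^{-L^*}$. The covering number at scale $e^{-L}$ is now $1$ for $L\leq L^*$, and it is at most $e^{H(L)}$ for all $L$. Hence the space belongs to $\cM(F)$. Apply Lemma \ref{Lemma: tower} with $\varepsilon=1/(D_0+1)$. This does not increase the distances, so we obtain a tie-free space in $\cM(F)$ with $\#\theta(t)\geq2^{D_0}$ for $t<(1-\varepsilon)h$.

Finally, let $D_0\to\infty$. Then $q_0\to\infty$, and the spaces converge to $[0,h]$ by Lemma \ref{Lemma: gadget} b).
\end{proof}

\begin{remark} By rescaling, every interval $[0,h]$ is the limit of a sequence on which $CL$ is not subconvergent. Since $tN([0,h],t)\to h$, the value $0$ in Proposition \ref{Prop: small} cannot be replaced by any positive bound.
\end{remark}

Together with Theorem \ref{Th: AL upper}, this separates the two methods.

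\begin{cor} Let $F(L)=L^\gamma$ with $1<\gamma<4/3$. Then $AL$ is subconvergent on $\cM(F)$ and $CL$ is not.
\end{cor}

However, $AL$ also needs some hypothesis on the inputs.

\begin{theorem}\label{Th: AL lower} There is a sequence of tie-free spaces, converging to a Euclidean circle of diameter $1$, whose $AL$ dendrograms satisfy $\#\theta(1/3)\to\infty$.
\end{theorem}

\begin{proof} Let $X_m$ be the set of words $x=(x_0,\ldots,x_m)$ with $x_0\in\{1,\ldots,m\}$ and $x_1,\ldots,x_m\in\{-1,1\}$. For $x\neq y$, let $i$ be the first position at which they differ, and define
\[d(x,y)=\frac6{\sqrt m}+\Big|\sin\Big(\frac1{\sqrt m}\sum_{l>i}(x_l-y_l)\Big)\Big|.\]
Notice that position $i$ itself is left out of the sum.

Let $f(x)$ be the point of the plane with modulus $\frac12$ and argument $\frac2{\sqrt m}\sum_{l\geq1}x_l$. Then $|f(x)-f(y)|$ is the sine term above with the sum taken over all $l\geq1$. The two sums differ by at most $2$, so
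\[\frac4{\sqrt m}\leq d(x,y)-|f(x)-f(y)|\leq\frac8{\sqrt m}.\]
Hence $d$ is a metric. As $f(X_m)$ becomes dense in the circle, $X_m$ converges to the circle.

For $j=m,m-1,\ldots,0$, partition $X_m$ according to $(x_0,\ldots,x_j)$. Let $W_j$ be a sum of $2(m-j)$ independent uniform signs, divided by $\sqrt m$. Two distinct blocks of this partition have linkage
\[\frac6{\sqrt m}+\mathbb{E}\,|\sin(c+W_j)|,\]
where $c$ depends on the two blocks, and $c=0$ if they first differ at position $j$. The Fourier series of $|\sin|$ gives
\[\mathbb{E}\,|\sin(c+W_j)|=\frac2\pi-\frac4\pi\sum_{n\geq1}\frac{\cos(2nc)\,\cos^{2(m-j)}(2n/\sqrt m)}{4n^2-1},\]
which is smallest at $c=0$. Thus the partitions form an $AL$ tower of width $m$. Its height is at least
\[\mathbb{E}\sin^2W_0=\tfrac12\big(1-\cos^{2m}(2/\sqrt m)\big),\]
and this tends to $\frac12(1-e^{-4})>\frac13$. Now apply Lemma \ref{Lemma: tower} with $\varepsilon=1/(m+1)$.
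\end{proof}

\section{Discussion}\label{Section: discussion}

The instability of $CL$ and $AL$ comes in two degrees. On samples from a space of finite box dimension, the outputs need not converge, but they stay in a compact family and their dimension is controlled by that of the space. For general convergent inputs, the outputs may have no limit point. For $CL$, the change occurs when the exponent $\log N(X,t)/\log(1/t)$ is allowed to grow like $\log\log(1/t)/\log\log\log(1/t)$.

Three cases are not settled here. For $CL$, we have not treated $F\sim\Phi$. For $AL$, the threshold is unknown: Theorem \ref{Th: AL upper} covers $F(L)=L^\gamma$ with $\gamma<4/3$, while the spaces in Theorem \ref{Th: AL lower} only satisfy a common bound of order $e^{2L}$. Finally, the same question can be asked for the $\alpha$-unchaining single linkage method studied in \cite{MP}. Our argument does not apply to it, since its blocks need not satisfy Lemma \ref{Lemma: basic} b) for $\ell^{CL}$ or $\ell^{AL}$.

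\end{document}
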